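# Polynomial-Time DRE-CUSUM Can Require a Nearly Correct Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRE-CUSUM locates a change by cutting a time series at an arbitrary point, learning the density ratio between the two sides, and maximizing the cumulative sum of its logarithm. With the exact ratio, every cut works. We determine how much of this freedom survives when the ratio must be learned in polynomial time. Under two standard cryptographic assumptions, we construct distributions whose ratio is learned efficiently and exactly from $k+1$ clean samples of each, and for which the exact-ratio statistic has error $O(1)$ at every split. Yet, for any polynomial length $n$, every efficient estimator fails at all splits farther than $nk^{-\gamma}$ from the change, on either side. The constant $\gamma<1$ can be arbitrarily close to one. At these splits the statistic shows no slope change at the change point, and its maximizer is essentially no more accurate than the split itself. The exponent is optimal: for every family efficiently learnable from $k$ clean samples, all splits within $O(n\log k/k)$ of the change work.

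## I. Introduction

Offline change detection asks when the distribution of a recorded sequence changed. In the basic model, $x_1,\dots,x_n$ are independent, with law $P_1$ up to and including an unknown time $T^*$ and law $P_2$ afterwards. If both laws are known, the cumulative sum (CUSUM) of $\log(P_1/P_2)$ drifts upward until $T^*$ and then downward [2].

Adiga and Tandon [1] found a substitute for unknown laws. Cut the series at any time $s$, and let $P_{\rm left}$ and $P_{\rm right}$ be the average laws of the two sides. The CUSUM of $\log(P_{\rm left}/P_{\rm right})$ also changes drift at $T^*$, wherever $s$ lies. They bound the error of its maximizer by $(2A^2/C^2)\log(32/(3\beta))$ with probability $1-\beta$, where $A$ bounds the log-ratio and $C$ is the smaller absolute drift. Their algorithm, DRE-CUSUM, substitutes the output of a density ratio estimator (DRE). Its guarantee assumes that this output is correct with high probability, and they leave the cost of estimation open.

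The natural completion of their result would be this: whenever $P_1/P_2$ can be learned efficiently from clean samples, DRE-CUSUM can be run efficiently from an arbitrary split of a long enough series. We show that this is false, and we find the range of splits for which it is true.

**Main Contributions:** Our lower bounds assume the hardness of learning parity with noise (LPN) over a large field and the symmetric external Diffie–Hellman (SXDH) assumption.

- We construct a family that is easy to learn from $k+1$ clean samples per side. Contaminating *either* side at rate $k^{-\gamma}$ makes *both* sides look uniformly random (Propositions 1 and 2).
- For every efficient estimator and every split with $|s-T^*|\ge nk^{-\gamma}$, the statistic has no slope change at $T^*$ (Theorem 1). Its error is at least $|s-T^*|\,k^{-o(1)}$ (Theorem 2). The scores may be unbounded and may be evaluated on the training data. Polynomially more data does not help.
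- Unconditionally, every family efficiently learnable from $k$ clean samples admits error $O(\log n)$ at all splits with $|s-T^*|=O(n\log k/k)$ (Theorem 3).

Thus the worst-case fraction of usable splits is $k^{-1+o(1)}$, although all splits are usable with the exact ratio.

**Related work:** Londschien, Bühlmann and Kovács [3] prove consistency from any fixed interior initial split, assuming a uniformly consistent classifier. Kovács et al. [4] locate Gaussian mean changes with $O(\log n)$ evaluations of a gain function. Kanrar, Jiang and Cai [5] train only on the two ends of the series. Our example is easy for that design, so it separates training on the ends from training across a split. Qian et al. [6] study failures due to overfitting, which is a different obstruction.

A wrong split leaves one pure sample and one mixed sample, as in learning from positive and unlabeled data. Statistical-query learners tolerate such noise [7], [8], whereas parity learners are believed not to [9]. This gives a simple one-sided obstruction: take $P_1$ uniform on a secret hyperplane and $P_2$ uniform on the whole space. A late split produces an LPN instance. An early split reveals the hyperplane, however, so trying two splits defeats this example. We need a single pair that is hard in both directions. To our knowledge, neither such a pair nor a computational lower bound on the position of the split was known.

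Two ideas in our construction come from cryptography. Ciphertexts in two paired groups that are harmless separately but testable together appear in the counterexamples to circular security of [10], [11]. Decoding "in the exponent" was studied by Peikert [12]. Our upper bound adapts the resampling argument of Kearns and Li [13].

## II. Limits of Change Detection from One Split

**Problem formulation.** *The pair $(P_1,P_2)$ is an unknown member of a known family with size parameter $k\to\infty$. The length $n\ge 8k$ is bounded by a polynomial in $k$, and $n/4\le T^*\le 3n/4$. A split $1\le s<n$ divides time into $(0,s]$ and $(s,n]$. We ask for which splits an efficient estimator makes DRE-CUSUM accurate.*

In lower bounds, *efficient* means computable by randomized circuits of size polynomial in $k$. *Negligible* means $k^{-\omega(1)}$. Two laws are *indistinguishable* if every efficient test has negligible advantage between them. Such bounds are uniform in parameters like $s$ and $T^*$, since the worst values can be built into the circuit. We ignore exponentially small errors in sampling real probabilities.

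**Definition 1.** An *estimator* receives the left sample and the right sample, each in uniformly random order. It returns a rational score for each observation received. If $f_t$ is the score of $x_t$, its statistic is
$$S(t)=\sum_{j\le t}f_j,$$
and its estimate $\hat T$ is the smallest maximizer of $S$.

The choice $f_t=\log\hat w(x_t)$ gives DRE-CUSUM. Any model, loss and training method that treats each side as an unordered sample is covered, including the minibatch training of [1].

Let $p$ be a prime with $k^{\omega(1)}\le p\le 2^{{\rm poly}(k)}$. Let $G_1,G_2,G_T$ be groups of order $p$ with efficient operations and an efficient nondegenerate bilinear map $\hat e:G_1\times G_2\to G_T$. For $y\in\mathbb F_p$, write $[y]_c$ for the $y$th power of a fixed generator of $G_c$.

**Assumption 1.**

- *SXDH.* For $c=1,2$ and independent uniform $z,r,y\in\mathbb F_p$, the triples $([z]_c,[r]_c,[zr]_c)$ and $([z]_c,[r]_c,[y]_c)$ are indistinguishable.
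- *LPN with exponent $\delta$.* Let $k/2\le\ell\le k$ and let $z\in\mathbb F_p^\ell$ be uniform. Polynomially many pairs $(a,\langle a,z\rangle+e)$ are indistinguishable from uniform pairs. Here each $a$ is uniform, and each $e$ is uniform with probability $\ell^{-\delta}$ and zero otherwise, all independently.

These are two of the assumptions of Jain, Lin and Sahai [14], needed here only against polynomial-size attacks. The LPN assumption, posed in this form in [15], is believed to hold for every $\delta<1$.

Fix $0<\gamma<1$ and $(1+\gamma)/2<\delta<1$. Put
$$\zeta=\frac{2\delta-1-\gamma}{3},\qquad b=k^{-1-\zeta},\qquad \rho=k^{\delta-1-2\zeta}.$$
Then $kb\to0$, $b\le\rho\to0$, and
$$b/\rho=k^{-\gamma}\rho=k^{\zeta-\delta}.\tag{1}$$

**Definition 2 (the hard family).** The secret is $(z_0,z_1,z_2)\in\mathbb F_p\times\mathbb F_p^k\times\mathbb F_p^k$. A *block of type* $c\in\{1,2\}$ is
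$$\big(a,\ [r]_c,\ [z_0r+\langle a,z_c\rangle+e]_c\big),$$
with fresh uniform $a\in\mathbb F_p^k$ and $r\in\mathbb F_p$. A *clean* block has $e=0$. A *dirty* block has a fresh uniform $e$.

An observation consists of one *training block* and one *signal block* of each type. Let $d_c=1$ if the training block of type $c$ is dirty. The law of $(d_1,d_2)$ is:

| | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $P_1$ | $b$ | $b$ | $\rho$ | $1-2b-\rho$ |
| $P_2$ | $b$ | $\rho$ | $b$ | $1-2b-\rho$ |

The corresponding indicators $d'_1,d'_2$ of the signal blocks are independent of each other and of $(d_1,d_2)$. We have $d'_c=1$ with probability $1/5$ under $P_c$ and $4/5$ under the other law.

We first record the ways in which this family is easy. The proof, in Appendix A, uses no hardness assumption.

**Proposition 1.** For every secret and all large $k$:

1. ${\rm TV}(P_1,P_2)\ge1/2$ and $|\log(P_1/P_2)|\le\log(16k)$.
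2. At every split, the exact scores $\log(P_{\rm left}/P_{\rm right})$ give $\Pr(|\hat T-T^*|\ge\alpha)\le256e^{-\alpha/128}$.
3. From $k+1$ draws of each law, a polynomial-time algorithm recovers the function $P_1/P_2$ exactly, with probability $1-o(1)$.
4. Exhaustive search recovers the secret from the unordered series, with probability $1-o(1)$.

By part 1, the accuracy theorem of [1] applies with $A=O(\log k)$. By parts 2 and 3, training on the first and last $k+1$ observations gives error $O(1)$ in probability, in polynomial time. By part 4, every split retains enough information to do equally well.

From now on the secret is uniformly random, and probabilities include its choice. Write $P(\lambda)=\lambda P_1+(1-\lambda)P_2$. The next two statements are proved in Appendix B.

**Proposition 2.** Suppose Assumption 1 holds, and fix an integer $q$. Given the secret, draw polynomially many independent observations with laws $P(\lambda_i)$. Suppose that either

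- $\lambda_i\ge k^{-\gamma}$ for all but at most $q$ indices, or
- $1-\lambda_i\ge k^{-\gamma}$ for all but at most $q$ indices.

Then the list is indistinguishable from a list of independent uniform observations.

**Corollary 1.** Suppose Assumption 1 holds, and let $c\in\{1,2\}$. Give an efficient learner polynomially many draws from $P_c$ and from $P(1/2)$. If it returns an efficiently computable $\varphi$ with values in $[0,1]$, then $|\mathbb E_{P_1}\varphi-\mathbb E_{P_2}\varphi|$ has negligible expectation.

We now turn to the statistic itself. Call a split *far* if $|s-T^*|\ge nk^{-\gamma}$. For a far split, let $B$ be the side containing observations from both laws. Let $\bar f$ and $v$ be the mean and variance of the scores on $B$, and let $M=\max_{t\in B}|f_t-\bar f|$.

**Theorem 1.** Suppose Assumption 1 holds. Fix $\varepsilon>0$ and an efficient estimator. Except with negligible probability, simultaneously for all far splits and all time intervals $I\subseteq B$,
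$$\Big|\sum_{t\in I}(f_t-\bar f)\Big|\le k^{\varepsilon}\sqrt{|I|\,v+M^2}.\tag{2}$$

Thus $S$ follows a single straight line across $T^*$. Up to the factor $k^\varepsilon$, it obeys the same fluctuation bound as randomly shuffled scores. A slope change of constant size would instead make the left side of (2) of order $|s-T^*|$ for some $I$.

**Theorem 2.** Suppose Assumption 1 holds. For every $\varepsilon>0$ and every efficient estimator, uniformly over far splits,
$$\Pr\big(|\hat T-T^*|\le |s-T^*|\,k^{-\varepsilon}\big)\longrightarrow0 .$$

The proofs are in Appendices C and D. Neither theorem follows directly from Proposition 2, because the *ordered* series is easy to distinguish from uniform, and the CUSUM uses that order. For Theorem 1, we use the fact that each term in a $q$th moment involves the positions of only $q$ observations. For Theorem 2, we apply Theorem 1 to the ranks of the scores. This traps the scores near $T^*$ between two nearly identical i.i.d. sequences, and monotonicity of the maximizer finishes the argument.

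**Remark 1.** *Why both directions are hard.* The pairing lets clean blocks of one type test blocks of the other type. A pure $P_1$ sample supplies clean blocks of type 1 only, and LPN prevents finding enough clean blocks of type 2 in the mixture. This reasoning threatens to be circular, since the type-1 noise carries information about where the type-2 noise lies. The entry $(1,1)$ in the table removes the circularity. It keeps the type-2 noise rate above $k^{-\delta}$ even when all the type-1 noise is revealed.

### A. A Matching Estimator

Call a family *$K$-learnable* if the following holds for some constant $\Delta>0$. Given $K$ draws from each law, a polynomial-time learner returns an efficiently computable $\{0,1\}$-valued $\varphi$ which, with probability at least $1/2$, satisfies
$$\mathbb E_{P_1}\varphi-\mathbb E_{P_2}\varphi\ge\Delta.$$
By Proposition 1, the hard family is $(k+1)$-learnable with $\Delta=1/2$.

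> **Algorithm 1** (with a constant $C>0$)
>
> 1. Repeat $\lceil K^{16C+1}\rceil$ times: draw $K$ observations without replacement from each side, and run the learner.
> 2. Keep the classifier $\varphi$ for which the left mean minus the right mean is largest.
> 3. Give $x_t$ the score $\varphi(x_t)$ minus the average of these two means.

**Theorem 3.** Let a family be $K$-learnable, with $K\to\infty$ and $n/K\to\infty$. At every split with $|s-T^*|\le Cn\log K/K$, Algorithm 1 runs in polynomial time and gives $|\hat T-T^*|=O(\log n)$ with probability $1-o(1)$.

The proof is in Appendix E. The theorem shows that the restriction $\gamma<1$ in our lower bounds is necessary.

### B. Consequences for Variants of DRE-CUSUM

(a) **Several splits.** Adiga and Tandon suggest voting over several splits. By Theorem 3, an even grid of $O(K/\log K)$ splits always contains a usable one. Conversely, fix any list of at most $k^\gamma/8$ splits. Each is within $nk^{-\gamma}$ of at most $3nk^{-\gamma}$ times, so some admissible $T^*$ is far from all of them. For that $T^*$, all the curves satisfy (2). Taking $\gamma$ near one and $n=k^{1+\varepsilon}$ with $\varepsilon$ small, the list may need $n^{0.99}$ entries.

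(b) **The verification step.** Their algorithm also refits at the estimated change point. Take $s=\lfloor n/2\rfloor$ and $T^*=\lceil n/4\rceil$. Theorem 2 with $\varepsilon<\gamma$ shows that $\hat T$ is far with probability $1-o(1)$. Theorem 1 holds for all far splits at once, so a refit at $\hat T$ also satisfies (2).

(c) **Other scores.** Definition 1 includes out-of-bag scores, cross-fitting with random folds, and ranked or thresholded scores. The approximate gain of [3] is a CUSUM of out-of-bag scores plus a constant, so both lower bounds apply to it.

## III. Discussion and Future Work

The freedom to split anywhere does not, in general, pass from the exact density ratio to efficient estimators. For a family learnable from $K$ clean samples, the guaranteed fraction of usable splits is $K^{-1+o(1)}$, provided Assumption 1 holds for all $\delta<1$. Our example is a worst-case construction and makes no prediction about typical data. Three questions remain.

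a) Our log-ratio bound is $O(\log k)$. Is there a similar example with an absolute bound?

b) Can the pairing be removed, leaving LPN as the only assumption?

c) We treat fits that do not exchange information. Two cooperating fits can isolate both ends of the series and succeed. How much must they communicate?

## Appendix A: Proof of Proposition 1

*Part 1.* Both laws are mixtures of the same sixteen conditional laws. Corresponding weights differ by a factor of at most $16\rho/b\le16k$, which bounds the ratio. The type-1 signal block has $e\ne0$ with probability $\frac15(1-1/p)$ under $P_1$ and $\frac45(1-1/p)$ under $P_2$. Hence ${\rm TV}(P_1,P_2)\ge1/2$.

*Part 2.* The weight of $P_1$ in $P_{\rm left}$ exceeds its weight in $P_{\rm right}$ by at least $1/4$. Thus ${\rm TV}(P_{\rm left},P_{\rm right})\ge1/8$, and
$$\kappa:=\sum_x\sqrt{P_{\rm left}(x)P_{\rm right}(x)}\le\sqrt{1-1/64}\le1-1/128.$$
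The ratio $w=P_{\rm left}/P_{\rm right}$ is a nondecreasing function of $P_1/P_2$. Every such function has mean at least as large under $P_1$ as under $P_2$. Therefore
$$\mathbb E_{P_1}w^{-1/2}\le\mathbb E_{P_{\rm left}}w^{-1/2}=\kappa,\qquad \mathbb E_{P_2}w^{1/2}\le\mathbb E_{P_{\rm right}}w^{1/2}=\kappa .$$
Markov's inequality gives $\Pr(S(T^*\pm j)\ge S(T^*))\le\kappa^j$. Summing over both signs and all $j\ge\alpha$ proves the claim.

*Part 3.* For each $c$, take the type-$c$ training blocks of the $k+1$ draws from $P_c$. All these blocks are clean except with probability at most $4b(k+1)=o(1)$. For each type, the square matrix with rows $(a_i,r_i)$ is invertible except with probability at most $2/p$. Assume these events.

Gaussian elimination on the visible vectors $a_i$ finds a nonzero $u$ with $\sum_i u_ia_i=0$. By invertibility, $R_c=\sum_i u_ir_i\ne0$. Taking the same combination of the group elements yields $([R_c]_c,[z_0R_c]_c)$.

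Now take any type-1 block, with vector $a$ and error $e$. Express $a$ as a combination of the type-1 vectors $a_i$, and subtract that combination of the clean blocks. This leaves a pair $([r']_1,[z_0r'+e]_1)$, and
$$\hat e\big([z_0r'+e]_1,[R_2]_2\big)=\hat e\big([r']_1,[z_0R_2]_2\big)\iff e=0.$$
Type-2 blocks are tested symmetrically.

We can therefore compute the pattern $\chi(x)\in\{0,1\}^4$ of nonzero errors in any observation $x$. Given $\chi(x)$, the observation has the same law under $P_1$ and $P_2$. So $P_1(x)/P_2(x)$ is the ratio of the two probabilities of $\chi(x)$. These are known and do not depend on the secret.

*Part 4.* For each $c$, search for a candidate $(z_0,z_c)$ that gives zero error on at least $n/2$ type-$c$ training blocks. The true pair qualifies with probability $1-o(1)$, since each block is dirty with probability at most $2\rho$. A wrong pair fits each block independently with probability $1/p$. As $k+1\le n/4$, some wrong pair qualifies with probability at most
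$$p^{k+1}2^np^{-n/2}\le(2p^{-1/4})^n=o(1).\qquad\blacksquare$$

## Appendix B: Proof of Proposition 2 and Corollary 1

By symmetry, assume $\lambda_i\ge k^{-\gamma}$ outside a set of at most $q$ *exceptional* indices. Put $\ell=k-2q$ and $\eta=\ell^{-\delta}$.

*Step 1: extracting independent noise.* A Bernoulli variable of mean $\mu\ge\eta$ is distributed as the OR of independent Bernoulli variables of means $(\mu-\eta)/(1-\eta)$ and $\eta$.

Consider a nonexceptional observation, with law $P(\lambda)$. Within each mixture component, write $d_2'=\tilde d_2'\vee\xi'$, where $\xi'\sim{\rm Ber}(\eta)$ is independent of everything else. For large $k$, each value of $(d_1',\tilde d_2')$ has probability at least $1/30$ in either component.

Put $V=(d_1,d_1',\tilde d_2')$. Since $\Pr(d_1=1)\le2\rho$, the table gives
$$\Pr(d_2=1\mid V)\ge\begin{cases}b/(60\rho),&d_1=1,\\ \lambda\rho/30,&d_1=0.\end{cases}$$
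By (1), both bounds are at least $k^{\zeta-\delta}/60$, which exceeds $\eta$ for large $k$.

Conditionally on $V$, we may therefore write $d_2=\tilde d_2\vee\xi$ as well. The variables $\xi,\xi'$ are independent ${\rm Ber}(\eta)$ and are independent of $(V,\tilde d_2)$. The law of $(V,\tilde d_2)$ does not involve the secret.

*Step 2: LPN tolerates $2q$ noiseless equations.* Start with LPN pairs $(a',y')$ in dimension $\ell$, with secret $z'$. Choose a uniform $z''\in\mathbb F_p^{2q}$ and a uniform invertible $k\times k$ matrix $\Gamma$. Replace each pair by
$$\big(\Gamma(a',a''),\ y'+\langle a'',z''\rangle\big),$$
with a fresh uniform $a''\in\mathbb F_p^{2q}$. Also output the last $2q$ columns of $\Gamma$, paired with the entries of $z''$.

The new pairs are equations for the secret $\Gamma^{-\top}(z',z'')$, which is uniform and independent of $\Gamma$. The transformed pairs have noise rate $\eta$. The extra pairs are noiseless, and their vectors are within negligible total variation of independent uniform vectors. If the original pairs are uniform, the whole output is within negligible total variation of uniform. So the augmented system is indistinguishable from uniform.

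*Step 3: replacing the type-2 blocks.* Given an augmented system, choose $z_0$ and $z_1$. Sample $(V,\tilde d_2)$ for each nonexceptional observation, and all four indicators for each exceptional one. Generate all type-1 blocks as in Definition 2.

For a nonexceptional type-2 block, output a uniform block if its indicator $\tilde d_2$ or $\tilde d_2'$ is one. Otherwise take a fresh noisy pair $(a,y)$ and a fresh uniform $r$, and output
$$(a,[r]_2,[z_0r+y]_2).$$
For an exceptional type-2 block, do the same using its actual indicator and a noiseless pair.

If the system is genuine, Step 1 shows that the output has the law in the proposition, with $z_2$ equal to the system's secret. If the system is uniform, all type-2 blocks are uniform and independent of the rest. By Step 2, these two outputs are indistinguishable.

*Step 4: replacing the type-1 blocks.* Now $z_0$ occurs only in $G_1$. By SXDH and a hybrid argument, polynomially many pairs $([r]_1,[z_0r]_1)$ are indistinguishable from independent uniform pairs. Given such pairs, choose $z_1$ and all the values $a$ and $e$, and multiply each second component by $[\langle a,z_1\rangle+e]_1$. Genuine pairs produce the type-1 blocks, while uniform pairs produce uniform blocks. This proves Proposition 2.

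*The corollary.* Append fresh draws $x,x'\sim P_1$ and $y,y'\sim P_2$ to the learner's data, and compute
$$(\varphi(x)-\varphi(y))(\varphi(x')-\varphi(y')).$$
Its expectation is $\mathbb E[(\mathbb E_{P_1}\varphi-\mathbb E_{P_2}\varphi)^2]$. If all observations are uniform, its expectation is zero. Proposition 2 with $q=2$ shows that the difference is negligible, and Cauchy–Schwarz completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 1

Fix a far split, and write $B=(t_0,t_0+N]$. Fix an interval $I=(t_0+Nu,\,t_0+Nu']$. Put $\lambda=(T^*-t_0)/N$ and $\nu=|I|/N$.

*An experiment with independent positions.* Generate the pure side as usual. For the other side, draw independent uniform $U_1,\dots,U_N\in[0,1]$. Draw $Y_i$ from $P_1$ if $U_i\le\lambda$, and from $P_2$ otherwise. Give the estimator $Y_1,\dots,Y_N$ in this order, and index its scores in the same way. Define
$$g_i=\frac{f_i-\bar f}{\sqrt{|I|v+M^2}},\qquad \xi_i=\mathbf 1\{u<U_i\le u'\},\qquad Z=\sum_i(\xi_i-\nu)g_i,$$
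with $g_i=0$ if the denominator vanishes. Then $|g_i|\le1$, $\sum_i g_i=0$, and $\nu\sum_i g_i^2\le1$.

Let $\mathcal E$ be the event that exactly $Nu$, $Nu'$ and $N\lambda$ of the $U_i$ lie below $u$, $u'$ and $\lambda$, respectively. It says that a multinomial vector with at most four cells equals its mean, which is integral. That outcome is a mode, and there are at most $(N+1)^3$ outcomes. Hence
$$\Pr(\mathcal E)\ge(N+1)^{-3}.$$

Given $\mathcal E$, assign times to the $Y_i$ in increasing order of $U_i$. This is exactly the original experiment, including the uniform shuffle. Moreover, (2) is then the event $|Z|\le k^\varepsilon$.

*Moments.* Fix an even $q$. Without conditioning on $\mathcal E$, expand
$$\mathbb EZ^q=\sum_{i_1,\dots,i_q}\mathbb E\Big[\prod_{j}(\xi_{i_j}-\nu)\prod_jg_{i_j}\Big].$$
In each term, condition on $U_{i_1},\dots,U_{i_q}$. The first product is then fixed. Given the secret, the observations remain independent, and all but at most $q$ of the $Y_i$ have law $P(\lambda)$.

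If $s<T^*$, the pure side has law $P(1)$ and $\lambda\ge k^{-\gamma}$. If $s>T^*$, it has law $P(0)$ and $1-\lambda\ge k^{-\gamma}$. Proposition 2 applies in both cases.

The second product is an efficiently computable number in $[-1,1]$. Replacing all observations by uniform ones, independent of the $U_i$, therefore changes each term negligibly. There are only $N^q$ terms, so $\mathbb EZ^q$ changes negligibly.

After this replacement, the $\xi_i$ are i.i.d. ${\rm Ber}(\nu)$ and independent of $g$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E[e^{\pm Z}\mid g]\le\exp\Big(\nu\sum_i g_i^2\Big)\le e.$$
Since $Z^q\le q!\cosh Z$, the moment before the replacement is at most $3\,q!$ for large $k$. Thus
$$\Pr(|Z|>k^\varepsilon\mid\mathcal E)\le3\,q!\,(n+1)^3k^{-\varepsilon q}.$$
Take a union bound over at most $n^3$ pairs $(s,I)$. As $n$ is polynomial in $k$ and $q$ is arbitrary, the failure probability is negligible. $\blacksquare$

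## Appendix D: Proof of Theorem 2

It suffices to treat $\varepsilon<1-\gamma$. Put
$$h=|s-T^*|,\quad \alpha=hk^{-\varepsilon},\quad m=\lfloor hk^{-\varepsilon/2}\rfloor,\quad\Lambda=k^{\varepsilon/8},\quad H=h/4,\quad\tau=\pi\Lambda/\sqrt H.$$
The change divides $B$ into intervals $B_1$ and $B_2$, each of length at least $h/3$. For large $k$, we have $1\le\alpha\le m/2$ and $m\le h/12$. Also $\tau\to0$.

*Step 1: ranks are evenly spread.* Rank the $N=|B|$ scores on $B$ in increasing order, breaking ties by position in the shuffled input. For an interval $I\subseteq B$, let $F_I(j)$ be the fraction of its ranks that are at most $j$.

The indicator of having rank at most $j$ is itself an efficient score. Apply Theorem 1 to it, with exponent $\varepsilon/8$, and take a union bound over $j$. Except with negligible probability, every $I\subseteq B$ with $|I|\ge H$ and every $u=j/N$ satisfy
$$|F_I(j)-u|\le\Lambda\big(\sqrt{u(1-u)/H}+1/H\big).\tag{3}$$

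Write $\theta_j=\arcsin\sqrt{j/N}$ and $\theta'_j=\arcsin\sqrt{F_I(j)}$. We claim that (3) implies
$$|\theta_j'-\theta_j|\le\tau.\tag{4}$$
Put $y=\sin|\theta'_j-\theta_j|$ and $y'=\sin(\theta'_j+\theta_j)$. Then $|F_I(j)-u|=yy'$ and $y'\ge\max\{y,\sqrt{u(1-u)}\}$. If $y>2\Lambda/\sqrt H$, dividing (3) by $y'$ gives $y\le(\Lambda+1/2)/\sqrt H$, a contradiction. Now (4) follows from $\arcsin y\le\pi y/2$.

*Step 2: comparison with i.i.d. sequences.* Condition on the estimator's input and coins, and on which input positions came from $B_1$. This fixes the sorted scores and the sets of ranks in $B_1$ and $B_2$. By exchangeability, the orders within $B_1$ and $B_2$ remain uniform and independent.

Reveal the ranks at times $T^*,T^*-1,\dots,T^*-m+1$, and then at $T^*+1,\dots,T^*+m$. Each has conditional distribution function $F_I$, where $I$ is the unrevealed part of $B_1$ or $B_2$. This is an interval of length at least $H$. We can thus generate the rank at time $t$ as
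$$R_t=\min\{j:F_I(j)\ge\sin^2\Theta_t\}.$$
Here the $\Theta_t$ are i.i.d. with density $\psi(\theta)=\sin2\theta$ on $[0,\pi/2]$, so that $\sin^2\Theta_t$ is uniform.

For real $\theta$, let $Q(\theta)$ be the least $j$ with $\theta_j\ge\theta$, or $N$ if there is none. Whenever (4) holds,
$$Q(\Theta_t-\tau)\le R_t\le Q(\Theta_t+\tau).\tag{5}$$

For a sequence of $2m$ scores, consider the smallest maximizer in $\{0,\dots,2m\}$ of its partial sums. It is nondecreasing in each score, because raising a score raises every later partial sum at least as much as every earlier one.

Denote this maximizer by $L$ for the actual scores on $(T^*-m,T^*+m]$. Denote it by $L^-$, $L^0$ and $L^+$ for the scores with ranks $Q(\Theta_t-\tau)$, $Q(\Theta_t)$ and $Q(\Theta_t+\tau)$. We always have $L^-\le L^+$, and (5) gives $L^-\le L\le L^+$. If $|\hat T-T^*|\le\alpha$, then $|L-m|\le\alpha$. Hence
$$\Pr(|\hat T-T^*|\le\alpha)\le\Pr(L^+\ge m-\alpha)-\Pr(L^->m+\alpha)+o(1).\tag{6}$$

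*Step 3: removing the shifts.* Extend $\psi$ by zero to the real line, where it is 2-Lipschitz. Let $\psi_\tau$ be its shift by $\tau$ or $-\tau$. On $[\tau,\pi/2-\tau]$ we have $(\sqrt\psi-\sqrt{\psi_\tau})^2\le4\tau^2/\psi$. Elsewhere this square is at most $2\tau$ and is supported on a set of length $3\tau$. Therefore
$$\int(\sqrt\psi-\sqrt{\psi_\tau})^2\le\tau^2\big(6+4\log(1/\tau)\big).$$

Squared Hellinger distance is subadditive over products and bounds squared total variation. So shifting all $2m$ variables changes their joint law by at most
$$\sqrt{2m\tau^2\big(6+4\log(1/\tau)\big)}=O\big(k^{-\varepsilon/8}\sqrt{\log k}\big)$$
in total variation. The right side of (6) is thus at most $\Pr(|L^0-m|\le\alpha)+o(1)$.

*Step 4: the i.i.d. walk.* Under our conditioning, $L^0$ is the first maximizer of a walk with i.i.d. increments. Extend this walk in both directions, and put $m'=\lfloor m/2\rfloor$. Let $E_j$ be the event that $j$ is its first maximizer on $[j-m',j+m']$.

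All the $E_j$ have the same probability, and any $m'+1$ consecutive ones are disjoint. Hence $\Pr(E_j)\le2/m$. For $|j-m|\le\alpha$, the event $L^0=j$ implies $E_j$. It follows that
$$\Pr(|L^0-m|\le\alpha)\le\frac{2(2\alpha+1)}{m}=O(k^{-\varepsilon/2}).\qquad\blacksquare$$

## Appendix E: Proof of Theorem 3

The running time is polynomial because $C$ is constant. Put $h=|s-T^*|=o(n)$. Call $(0,\min(s,T^*)]$ and $(\max(s,T^*),n]$ the *correct parts* of the two sides. For large $k$, each has length at least $n/8$.

*Some trial succeeds.* A trial draws only from the correct parts with probability at least
$$(1-8h/n)^K\ge K^{-16C}.$$
Let $\Psi$ be the probability, given the series, that such a trial returns a classifier with gap at least $\Delta$. Then $\mathbb E\Psi\ge1/2$.

Randomly choose $J=\lfloor n/(8K)\rfloor$ disjoint training sets from the correct parts. The learner's outcomes on these sets are independent, and $\Psi$ is the conditional expectation of their success frequency given the series. Hence ${\rm Var}\,\Psi\le1/(4J)\to0$, and $\Psi\ge1/4$ with probability $1-o(1)$. Given such a series, the trials of Algorithm 1 are independent, and all fail with probability at most $e^{-K/4}$.

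*All trials concentrate.* Fix a trial, with classifier $\varphi$, and a time interval $I$. Let $\mu_t=\mathbb E_{P_1}\varphi$ for $t\le T^*$ and $\mu_t=\mathbb E_{P_2}\varphi$ otherwise. Let $W$ count the trial's training indices in $I$.

For convex functions of a sum, sampling without replacement gives no larger expectation than sampling with replacement [16, Theorem 4]. Thus, for large $k$,
$$\mathbb Ee^W\le e^{16K|I|/n}\le e^{\Delta|I|/40}.$$
So for any $D>0$, we have $W\le\Delta|I|/40+D$ except with probability $e^{-D}$.

Condition on the trial's indices, training data and coins. The remaining observations are independent. By Hoeffding's inequality, their contribution to $\sum_{t\in I}(\varphi(x_t)-\mu_t)$ exceeds $\Delta|I|/40+D$ in absolute value with probability at most $2e^{-\Delta D/5}$.

Take $D=C'\log n$, with $C'$ large in terms of $C$ and $\Delta$. With probability $1-o(1)$, all trials and all intervals then satisfy
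$$\Big|\sum_{t\in I}(\varphi(x_t)-\mu_t)\Big|\le\Delta|I|/20+2D.\tag{7}$$

*Localization.* By (7) and $h=o(n)$, the left and right means of every trial are within $\Delta/16$ of $\mathbb E_{P_1}\varphi$ and $\mathbb E_{P_2}\varphi$, respectively. The selected classifier therefore has gap at least $3\Delta/4$. Its centered score has mean at least $\Delta/4$ under $P_1$ and at most $-\Delta/4$ under $P_2$. Applying (7) between $t$ and $T^*$ gives
$$S(T^*)-S(t)\ge\Delta|t-T^*|/5-2D .$$
Hence $|\hat T-T^*|\le10D/\Delta=O(\log n)$. $\blacksquare$
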